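# Floating Queues Can Need Exponentially Large Buffers in Stochastic Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The floating-queue algorithm runs the drift-plus-penalty policy with buffers of size $B$. On a fixed network with a unique Lagrange multiplier, its drop rate is known to decay exponentially in $B$. This paper asks how large $B$ must be before that decay begins. For every $N\ge4$ and $\delta\ge3$, we construct an aggregation network with $N$ queues, per-slot rates at most $\delta$, and one rarely available i.i.d. channel. It meets every assumption of the known guarantee. A blocking policy with buffers of size $\delta$ drops nothing and has almost optimal end-to-end throughput. The floating-queue algorithm delivers at most a fraction $4NB/\delta^{N-1}$ of the optimum in the long run, for every parameter $V$ and every initial fake backlog. Two upper bounds show that the example is close to the worst possible. They hold for all i.i.d. networks with finitely many states and actions that satisfy the Slater condition. First, enlarging the buffers of any policy by a factor $(\delta N)^{O(N)}$ lets floating queues match its loss, up to a constant factor and an $O(1/V)$ term. Second, the drop rate is $O(N\delta^2\log^2B/B)$ for every $V>0$. For $\delta=3$ and $N=O(\log B)$, this order is tight up to logarithmic factors.

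## I. Introduction

The drift-plus-penalty method controls a stochastic network by minimizing, in each slot, a weighted sum of cost and queue growth [1]. It needs no statistics and comes within $O(1/V)$ of the optimal cost, but its backlogs are of order $V$.

Much of this backlog never moves. Huang and Neely [2] show that, under a polyhedral condition, the backlog vector concentrates around a Lagrange multiplier. They replace the static part with place-holder packets. Last-In-First-Out service exploits the same fact [3], [4]. Building on a heuristic in [3], Supittayapornpong and Neely [5] give the *floating-queue algorithm*. It stores at most $B$ real packets per queue and keeps the rest of the backlog in a counter. Its drop rate decays exponentially once $B$ passes a threshold that does not depend on $V$. The threshold does depend on the network, and [5] does not compare it with the buffer size that the network actually requires.

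Several weaknesses of MaxWeight-type policies are known. Backpressure builds a quadratic total backlog along a line [6]. MaxWeight can miss the optimal loss exponent in closed networks [7], and it can be suboptimal over finite horizons [8]. Queue peaks have a geometry-dependent threshold that, on some networks, no policy avoids [9]. The closest earlier lower bound is due to Andrews and Zhang [10], who show that adversarial channels can make MaxWeight queues exponential in the number of users.

These results do not settle the question for floating queues. A large static backlog costs a floating queue nothing in the long run, and neither does a transient. A lower bound needs large *swings* that recur forever under i.i.d. states, on a network where the concentration theorem of [2] applies.

This paper constructs such swings and bounds how harmful they can be. Let $N$ be the number of queues, and let $\delta$ bound the arrivals and services of a queue in one slot.

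- **Throughput collapse (Theorem 1).** On a two-state aggregation network where buffers of size $\delta$ are almost optimal, the floating-queue algorithm delivers at most a fraction $4NB/\delta^{N-1}$ of the optimal end-to-end throughput.
- **Buffer overhead (Theorem 2 and Corollary 1).** Consider the factor by which buffers must grow before floating queues match the loss of every other policy within a constant factor, uniformly over state probabilities. For $N\ge4$ and $\delta\ge3$, its worst-case value lies between $\lfloor\delta^{N-2}/(8N)\rfloor$ and $9\sqrt N(6\delta\sqrt N)^N$.
- **A uniform drop bound (Theorem 3).** For $B\ge4\delta$, the drop rate is $O(N\delta^2\log^2B/B)$. A version of the example with $O(\log B)$ queues has loss $\Omega(1/(B\log B))$, although loss $3^{-B}$ is achievable there.

Losses of order $1/B$ are known for policies whose prices are scaled to the buffer size [11], [12]. The point of Theorem 3 is that it holds for every $V$. The lower bounds concern the unweighted drift-plus-penalty rule used in [5]. They do not contradict [5], but they limit how far its constants can be improved.

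Section II gives the model, and Section III recalls the algorithm. Section IV constructs and analyzes the example. Section V proves the upper bounds, using a geometric lemma from the Appendix. Section VI closes with open questions.

## II. System Model

We use the model of [5]. The symbol $\|\cdot\|$ denotes the Euclidean norm, and
$$\operatorname{avg}[X]=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[X(t)].$$

### A. Network State and Control Decision

The states $S(t)$ are i.i.d. on a finite set, with probabilities $\pi_s$. After seeing $S(t)$, the controller picks an action $x(t)$ from a finite set that depends on $S(t)$. The action and state determine a cost $f(t)$. They also determine nonnegative integer numbers of packets that are admitted, moved between queues, or sent out of the network.

Let $a(t),b(t)\in\{0,\dots,\delta\}^N$ be the resulting total arrivals and offered services. We call all of these data, except for $\pi$, the *structure* of the network.

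The *Slater condition* is assumed throughout: some stationary randomized policy has $\mathbb E[a_n-b_n]<0$ for every queue $n$.

### B. Standard Queue

The standard backlog vector obeys
$$Q(t+1)=(Q(t)-b(t))^++a(t)=Q(t)+a(t)-b(t)+u(t),\tag{1}$$
where $u(t)=(b(t)-Q(t))^+$ is the unused service. Two immediate bounds are
$$Q(t)\cdot u(t)\le N\delta^2/4,\qquad \|Q(t+1)-Q(t)\|_\infty\le\delta.\tag{2}$$

### C. Optimal Cost and Loss

Let $f^{\rm opt}$ be the least average cost subject to queue stability. For $\gamma\in\mathbb R_+^N$, define
$$g_s(\gamma)=\min_x\big\{f(x,s)+\gamma\cdot(a(x,s)-b(x,s))\big\},\qquad g(\gamma)=\sum_s\pi_sg_s(\gamma).$$
Stationary randomized policies characterize $f^{\rm opt}$ [1]. Linear programming duality then gives $f^{\rm opt}=\max_{\gamma\ge0}g(\gamma)$.

The hyperplanes on which two actions tie divide $\mathbb R_+^N$ into finitely many polyhedra, and $g$ is affine on each. Let $\Gamma$ be the set of their vertices. This finite set depends only on the structure, and it contains a maximizer $\gamma^*$ of $g$.

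Suppose a policy drops $d_n(t)$ packets at queue $n$ in slot $t$. Its *loss*, with penalty $\kappa\ge1$ per drop, is
$$\ell_\kappa=\operatorname{avg}\big[f+\kappa\|d\|_1\big]-f^{\rm opt}.$$

### D. Reference Policies

A *reference policy with buffer size $B^*$* chooses actions $x'(t)$ and discards $d'(t)\in\mathbb Z_+^N$ so that its backlog
$$R(t+1)=(R(t)-b'(t))^++a'(t)-d'(t)$$
always lies in $\{0,\dots,B^*\}^N$. It may know $\pi$ and all future states.

## III. Floating-Queue Algorithm

### A. Decisions and Queuing Dynamics

Each queue has a real backlog $Q_n^r(t)\le B$ and a fake backlog $Q^f_n(t)$. Initially $Q^r(0)=0$, and $Q^f(0)\in\mathbb Z_+^N$ is arbitrary. With $Q=Q^r+Q^f$, the action minimizes
$$Vf(x,S(t))+Q(t)\cdot\big(a(x,S(t))-b(x,S(t))\big).\tag{3}$$

Exogenous packets are real. Service uses real packets first and is padded with fake ones. Let $a_n^r\le a_n$ be the number of real arrivals. Then
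$$b_n^r=\min\{Q_n^r,b_n\},\qquad d_n=(a_n^r+Q_n^r-B)^+,$$
$$Q_n^r(t+1)=Q_n^r-b_n^r+a_n^r-d_n,$$
$$Q_n^f(t+1)=(Q_n^f-b_n+b_n^r)^++a_n-a_n^r+d_n,$$
where the right sides are evaluated at $t$. Any causal rule may break ties in (3) and assign real packets to outgoing links.

The sum $Q(t)$ follows (1) [5, Lemma 1]. For $V>0$, the usual drift-plus-penalty bound [1] therefore applies:
$$\operatorname{avg}[f]\le f^{\rm opt}+N\delta^2/V.\tag{4}$$

### B. Packet Drops

The guarantee of [5] assumes that, for some $L>0$,
$$g(\gamma^*)\ge g(\gamma)+L\|\gamma-\gamma^*\|\quad\text{for all }\gamma\ge0.\tag{5}$$
Under (5), [5, Lemma 7] bounds the drop rate of each queue by $\delta c^*e^{-(B/2-\delta-D)/K}$ when $B>2(\delta+D)$. The constants $c^*,D,K$ depend on the network but not on $V$.

That proof compares $Q(t)$ with a fixed window [5, Lemma 6]. Section V needs a version in which the window moves.

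**Lemma 1.** *Let $B\ge2\delta$. On any sample path, let $y(0),\dots,y(T)\in\mathbb R^N$ satisfy $\|Q(t)-y(t)\|_\infty\le B/2-\delta$. Then*
$$\sum_{t<T}\|d(t)\|_1\le\sum_{t<T}\|y(t+1)-y(t)\|_1.$$

*Proof.* Fix a queue and omit its index. Put $w=y-B/2$, so that $w+\delta\le Q\le w+B-\delta$. Let $\phi(t)=(w(t)-Q^f(t))^+$, and note that $\phi(0)=0$. We claim that
$$d(t)+(w(t)-Q^f(t+1))^+\le\phi(t).$$

If $Q^r(t)<b(t)$, then $d(t)=0$ and $Q^f(t+1)\ge Q(t)-b(t)\ge w(t)$. The left side is then zero.

Otherwise $Q^f(t+1)\ge Q^f(t)+d(t)$. Also $d(t)\le(\delta+Q(t)-Q^f(t)-B)^+\le\phi(t)$. These two inequalities give the claim.

Hence $d(t)+\phi(t+1)\le\phi(t)+|w(t+1)-w(t)|$. Sum over slots and queues. ∎

The path $y$ is only a device for the analysis, so it may depend on the future.

## IV. Aggregation Network

### A. Construction

Fix integers $N\ge4$ and $\delta\ge3$, and probabilities $0<q\le p\le\delta^{-N}$. Put $m=N-2$. Queues $1,\dots,m$ form a line. The other two are *side queues*, with backlogs $Z_1$ and $Z_2$. There are three states.

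**OFF (probability $1-p$).** The source and the links make separate choices.

- The *source* is idle or active. When active, it admits one packet to queue 1 at cost $-1$. It also loads $\delta$ exogenous packets into a side queue of its choice, and offers $\delta$ units of service to the other side queue.
- Each *link* $i\in\{1,\dots,m-1\}$ is idle or active. When active, it serves $\delta$ packets from queue $i$. One moves to queue $i+1$, and the other $\delta-1$ leave the network.

**ON (probability $p-q$).** The only action offers one unit of service to queue $m$.

**FLUSH (probability $q$).** The only action offers one unit of service to queue $m$ and $\delta$ units to each side queue.

There are no other costs. Packets served at queue $m$ or at a side queue leave the network. When $q=p$, only two states occur.

The line can be viewed as a sensor chain that compresses $\delta$ packets into one at each hop and is occasionally visited by a collector. The side queues act as a double buffer at the source.

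Call ON and FLUSH slots *collection slots*. The *end-to-end throughput* $\theta$ is the $\operatorname{avg}$ of the number of real packets served at queue $m$. Every policy has $\theta\le p$.

**Lemma 2.** *The network satisfies the Slater condition and (5), and $f^{\rm opt}=-p\delta^{m-1}$.*

*Proof.* Activate the source and each link with overall probability $p/2$, and load the two side queues equally often. Each line queue has arrival rate $p/2$ and offered service at least $p$. Each side queue has slack $q\delta$. So the Slater condition holds.

Let $\zeta_1,\zeta_2$ be the dual variables of the side queues. Put $\varepsilon_0=\gamma_1-1$ and $\varepsilon_i=\gamma_{i+1}-\delta\gamma_i$. Then
$$g=(1-p)\Big[\min\{0,\varepsilon_0-\delta|\zeta_1-\zeta_2|\}+\sum_{i=1}^{m-1}\min\{0,\varepsilon_i\}\Big]-p\gamma_m-q\delta(\zeta_1+\zeta_2).$$
Substitute $\gamma_m=\delta^{m-1}+\sum_{i=0}^{m-1}\delta^{m-1-i}\varepsilon_i$ and use $1-p-p\delta^{m-1}\ge p$. This gives
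$$g\le-p\delta^{m-1}-p\sum_{i=0}^{m-1}|\varepsilon_i|-q\delta(\zeta_1+\zeta_2),$$
with equality at $\varepsilon=0$, $\zeta=0$. Since $(\varepsilon,\zeta)$ is an invertible affine function of the dual vector, (5) follows. ∎

A slot is *quiet* if it is OFF and the source and all links are idle. Every other slot is *busy*.

**Lemma 3.** *Let the backlogs follow (1) under any decisions. Consider a time interval with $j$ collection slots, over which no line queue has a net gain above $c\ge0$. Let $F_0$ count source activations in the interval, and let $F_i$ count activations of link $i$. Then $F_i\le\delta^{m-1-i}(j+2c)$, and at most $\delta^m(j+2c)$ slots are busy.*

*Proof.* Arrivals are at most offered service plus net gain. So $F_{m-1}\le j+c$ and $F_{i-1}\le\delta F_i+c$. The latter gives $F_{i-1}+c\le\delta(F_i+c)$, and the first claim follows by induction. The number of busy slots is at most $j+\sum_iF_i$, which gives the second. ∎

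### B. Blocking Policy

The *blocking policy* starts empty and has buffer size $B\ge\delta$. In an OFF slot, it activates the source if $R_1<B$, loading an empty side queue. It activates link $i$ if $R_i\ge\delta$ and $R_{i+1}<B$.

One side queue is always empty, so the policy is well defined. It forwards only real packets and never drops one.

**Lemma 4.** *Let $\epsilon=2(ep\delta^m)^B$. The blocking policy has $\theta\ge p(1-\epsilon)$ and $\ell_\kappa\le p\delta^{m-1}\epsilon$ for every $\kappa$.*

*Proof.* We have $p\delta^m\le1/9$. By Lemma 3 with $c=B$ and the law of large numbers, a quiet slot occurs almost surely. In a quiet slot, $R_1=B$, hence $R_2=B$, and so on along the line.

Suppose $R_m(t)=0$ and some quiet slot precedes $t$. The slots strictly between the last such slot and $t$ are all busy. They include $j\ge B$ collection slots. By Lemma 3 with $c=0$, there are at most $j\delta^m$ of these busy slots. So the $j\delta^m$ slots before $t$ contain at least $j$ collection slots. A union bound gives
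$$\limsup_{t\to\infty}\mathbb P\{R_m(t)=0\}\le\sum_{j\ge B}\binom{j\delta^m}{j}p^j\le\sum_{j\ge B}(ep\delta^m)^j\le\epsilon.$$
Since $S(t)$ is independent of $R(t)$, the delivery probability has lower limit at least $p(1-\epsilon)$.

The bounded quantity $\sum_i\delta^{i-1}R_i$ gains 1 per admission, loses $\delta^{m-1}$ per delivery, and is unchanged by the links. So the admission rate is $\delta^{m-1}$ times the delivery rate. Lemma 2 now gives the loss bound. ∎

Because $\epsilon\le2\cdot3^{-B}$, small buffers are enough for this network, whatever its length.

### C. Sample Path Analysis

Now run the floating-queue algorithm with any $V\ge0$. Put $h_i=Q_{i+1}-\delta Q_i$. In an OFF slot, (3) separates into two rules.

- Link $i$ is active if $h_i<0$ and idle if $h_i>0$.
- The source is active if $Q_1<V+\delta|Z_1-Z_2|$ and idle if $Q_1>V+\delta|Z_1-Z_2|$. When active, it loads a side queue of least backlog.

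Once the source starts, a loaded side queue raises its stopping threshold from $V$ to $V+\delta^2$. Each link multiplies this difference by $\delta$. The next two lemmas make this precise.

**Lemma 5.** *The backlogs $Q_n(t)$ are bounded by a deterministic constant. Let $\tau$ be the first time at which $Z_1=Z_2=0$ and $h_i\le\delta^2+1$ for all $i$. Then $\tau<\infty$ almost surely, and $h_i(t)\le\delta^2+1$ for all $t\ge\tau$.*

*Proof.* The sum $Z_1+Z_2$ can grow only when both terms are below $\delta$, and it then ends below $2\delta$. So it is bounded. Queue 1 grows only when $Q_1\le V+\delta|Z_1-Z_2|$. Queue $i+1$ grows only when $Q_{i+1}\le\delta Q_i$. By induction, all backlogs are bounded.

The quantity $h_i$ can grow only when link $i$ is active. It is then at most 0, and it grows by at most $\delta^2+1$. So the inequality $h_i\le\delta^2+1$ persists once it holds.

Almost surely there are infinitely many OFF slots and infinitely many collection slots. On such a path, suppose that $h_i>0$ forever. Then queue $i+1$ has the following property: eventually it receives nothing and has a constant positive backlog.

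If a queue $k<m$ has this property, then link $k$ is eventually idle. Queue $k+1$ then receives nothing and satisfies $Q_{k+1}\ge\delta Q_k$ in OFF slots, so it has the property too. Thus queue $m$ has it, which is impossible because of the collection slots. Hence every $h_i$ is at most 0 at some time.

Finally, arbitrarily long runs of FLUSH slots occur infinitely often. A long enough run empties both side queues. ∎

A *session* begins in any slot $t\ge\tau$ in which $Z_1=Z_2=0$ and the source is active. It ends with the next FLUSH slot. After its first slot, $(Z_1,Z_2)$ equals $(\delta,0)$ or $(0,\delta)$ until the FLUSH resets it to $(0,0)$. From time $\tau$ on, all admissions occur within sessions.

A session is *complete* if it contains a quiet slot.

**Lemma 6.** *At least $H=\delta^{N-1}/3$ collection slots lie between the start of a complete session and the start of the next session.*

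*Proof.* In a quiet slot of a session, $Q_1\ge V+\delta^2$ and every $h_i\ge0$. Therefore
$$Q_m\ge\delta^{m-1}(V+\delta^2).$$
When the next session starts, $Q_1\le V$. Lemma 5 then gives
$$Q_m\le\delta^{m-1}\Big(V+\frac{\delta^2+1}{\delta-1}\Big)\le\delta^{m-1}\Big(V+\frac59\delta^2\Big),$$
where the last step uses $\delta\ge3$. So $Q_m$ has fallen by at least $\frac49\delta^{m+1}>H$. It falls only in collection slots, and by at most one in each. ∎

The parameter $V$ cancels in this comparison. It sets the level around which $Q_m$ swings, but the lower bound on the swing does not depend on it.

### D. Performance of the Floating-Queue Algorithm

**Theorem 1.** *On the aggregation network, for every $B\ge1$, $V\ge0$, initial fake backlog and causal tie-breaking rule, the floating-queue algorithm satisfies*
$$\frac{\theta}{p}\le\Big(\frac pq+mB\Big)\big(3\delta^{1-N}+q\delta^{N-2}\big),\qquad \ell_1\ge p-\theta.\tag{6}$$
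*In particular:*

*(a) If $q=p\le\delta^{-2N}$, then*
$$\theta\le\frac{4NB}{\delta^{N-1}}\,p.$$
*The blocking policy with buffer size $\delta$ has throughput at least $(1-\delta^{-N})p$.*

*(b) For every $B\ge3$, there is an aggregation network with $\delta=3$ and $N=O(\log B)$ on which the floating-queue algorithm has $\theta\le p/2$ and $\ell_1\ge1/(600NB)$. The blocking policy with the same buffer size has $\ell_1\le3^{-B}$.*

*Proof.* Consider slots $0,\dots,T-1$. Let $j$ be the number of collection slots, so $\mathbb E[j]=pT$. Let $X$ be the number of sessions that start, and let $c$ be the backlog bound of Lemma 5.

We first bound $X$. Leave out the last session. By Lemma 6, at most $j/H$ of the remaining sessions are complete. Each of the others ends with a busy slot followed by a FLUSH slot. Given the past, a slot is FLUSH with probability $q$. Lemma 3 therefore gives
$$\mathbb E[X]\le1+pT/H+q\delta^m(pT+2c).$$

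Next we count real deliveries in three groups.

1. At most $\min\{\tau,T\}$ occur before $\tau$. This has expectation $o(T)$.
2. Given the history up to its start, a session contains a geometric number of collection slots, with mean $p/q$. So sessions contribute at most $(p/q)\mathbb E[X]$ in expectation.
3. After $\tau$, at most $X+1$ stretches of time lie outside sessions. Nothing is admitted in such a stretch, and the line holds at most $mB$ real packets when it begins. So each stretch contributes at most $mB$.

Add these bounds, divide by $T$, and let $T\to\infty$. This proves the first inequality in (6).

For the second, let $Y$ be the number of real deliveries. Each packet admitted to the line leaves at a link, is delivered, is dropped, or is still stored. Hence
$$F_0\le(\delta-1)\sum_{i=1}^{m-1}F_i+Y+\sum_{t<T}\|d(t)\|_1+mB.$$
By Lemma 3, the first term on the right is at most $(\delta^{m-1}-1)(j+2c)$. The total cost is $-F_0$. So $\operatorname{avg}[f+\|d\|_1]\ge-p\delta^{m-1}+p-\theta$, and Lemma 2 gives $\ell_1\ge p-\theta$.

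Part (a) follows from (6), the bound $1+mB\le NB$, and Lemma 4.

For (b), let $N$ be the least positive integer with $3^N\ge100NB$. Take $p=3^{-N}$ and $q=p/(NB)$. Then (6) gives
$$\frac\theta p\le2NB\Big(\frac9{3^N}+\frac1{9NB}\Big)\le\frac{18}{100}+\frac29<\frac12.$$
Minimality of $N$ gives $p>1/(300NB)$, so $\ell_1\ge1/(600NB)$. Lemma 4 bounds the loss of the blocking policy by $\frac2{27}(e/9)^B\le3^{-B}$. ∎

For example, take $\delta=3$ and $N=20$ in part (a). Three-packet buffers are almost optimal. Floating queues with $B=10^5$ deliver less than one percent of the optimal throughput.

The proof uses only two properties of the algorithm: decisions minimize (3) for the standard backlog (1), and the line stores at most $mB$ real packets. So (6) still holds with any other service order, place-holder rule or buffer-sharing scheme that keeps these properties.

## V. Performance on General Networks

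This section applies to every network of Section II. Condition (5) is not assumed.

### A. Buffer Overhead

The perceptron cycling theorem [13] says that a path stays bounded if its steps come from a finite set and never have a large inner product with the current position. Quantitative versions appear in [14], and a related pathwise bound for MaxWeight appears in [15]. Lemma 1 calls for more than boundedness, namely a nearby path of small total length.

**Lemma 7.** *Let $G\ge1$, $\lambda>0$ and $A=(3G)^N$. Let $z(0),\dots,z(T)\in\mathbb R^N$ have steps $v(t)=z(t+1)-z(t)$. Call step $t$ regular if*
$$v(t)\in\mathbb Z^N,\qquad\|v(t)\|\le G,\qquad z(t+1)\cdot v(t)\le G\lambda.$$
*Then there are points $y(t)$ with $\|z(t)-y(t)\|\le A\lambda$ and*
$$\sum_{t<T}\|y(t+1)-y(t)\|\le A\Big(\|z(0)\|+\sum_{t\ \mathrm{not\ regular}}\|v(t)\|\Big).$$

*Proof.* See the Appendix. ∎

**Theorem 2.** *Fix a structure and a penalty $\kappa\ge1+\max_{\gamma\in\Gamma}\|\gamma\|_\infty$. There is a constant $C$, depending only on the structure, with the following property. Take any $\pi$ satisfying the Slater condition, and any reference policy with buffer size $B^*\ge\delta$ and loss $\ell_\kappa^{\rm ref}$. If $V>0$ and*
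$$B\ge9\sqrt N\,(6\delta\sqrt N)^N B^*,$$
*then the floating-queue algorithm satisfies*
$$\operatorname{avg}[\|d\|_1]\le C\ell_\kappa^{\rm ref},\qquad\ell_\kappa\le\kappa C\ell_\kappa^{\rm ref}+N\delta^2/V.$$

*Proof.* Run both policies on the same states, and take a maximizer $\gamma^*\in\Gamma$. Primes refer to the reference policy, whose unused service is $u'=(b'-R)^+$. Define
$$\omega=f'+\gamma^*\cdot(a'-b')-g_{S(t)}(\gamma^*)\ge0,\qquad\xi=\omega+\gamma^*\cdot u'+\|d'\|_1.$$
The sets of states, actions and vertices are finite, and $u',d'$ are integer vectors. So there is a $\sigma>0$, depending only on the structure, such that $\xi=0$ or $\xi\ge\sigma$.

Since $R(t+1)-R(t)=a'-b'+u'-d'$, the choice of $\kappa$ gives
$$f'+\kappa\|d'\|_1\ge g_{S(t)}(\gamma^*)+\xi-\gamma^*\cdot(R(t+1)-R(t)).$$
The backlog $R$ is bounded, so averaging yields
$$\operatorname{avg}[\xi]\le\ell_\kappa^{\rm ref}.\tag{7}$$

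We apply Lemma 7 with
$$z=Q-V\gamma^*-R,\qquad G=2\delta\sqrt N,\qquad\lambda=4\sqrt NB^*.$$
Every step $v$ is an integer vector with $\|v\|\le G+\|d'\|_1$.

Consider a slot with $\xi=0$. The action $x$ minimizes (3). The action $x'$ minimizes the same expression with $V\gamma^*$ in place of $Q$. Adding the two optimality inequalities gives
$$(Q-V\gamma^*)\cdot\big((a-b)-(a'-b')\big)\le0.$$
Moreover, $(Q-V\gamma^*)\cdot(u-u')\le Q\cdot u+V\gamma^*\cdot u'\le N\delta^2/4$ by (2). Hence
$$z(t+1)\cdot v=(Q-V\gamma^*)\cdot v-R\cdot v+\|v\|^2\le\frac{N\delta^2}4+\sqrt NB^*G+G^2\le G\lambda.$$
So the step is regular. In every other slot, $\|v\|\le(1+G/\sigma)\xi$.

Let $y$ be the path from Lemma 7, where now $A=(6\delta\sqrt N)^N$. Then
$$\|Q-(V\gamma^*+y)\|_\infty\le B^*+A\lambda\le B/2-\delta.$$
Apply Lemma 1 to the path $V\gamma^*+y$. It gives
$$\sum_{t<T}\|d(t)\|_1\le\sqrt NA\Big(\|z(0)\|+(1+G/\sigma)\sum_{t<T}\xi(t)\Big).$$
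With (7), this proves the drop bound for $C=\sqrt NA(1+G/\sigma)$. The loss bound follows from (4). ∎

Call a factor $\alpha>0$ *sufficient* for $(N,\delta)$ if every structure with these parameters has finite constants $\kappa,C'\ge1$ such that the floating-queue algorithm satisfies
$$\inf_{V>0}\ell_\kappa\le C'\ell_\kappa^{\rm ref}.$$
This is required for every $\pi$ satisfying the Slater condition, every reference policy with $B^*\ge\delta$, and every $B\ge\alpha B^*$. Let $\alpha^*(N,\delta)$ be the infimum of the sufficient factors.

**Corollary 1.** *For $N\ge4$ and $\delta\ge3$,*
$$\Big\lfloor\frac{\delta^{N-2}}{8N}\Big\rfloor\le\alpha^*(N,\delta)\le9\sqrt N\,(6\delta\sqrt N)^N.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, let $\alpha$ be the left side, and assume $\alpha\ge1$. Use the aggregation network with $q=p\le\delta^{-2N}$, $B^*=\delta$ and $B=\alpha\delta$.

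Theorem 1 gives $\ell_\kappa\ge\ell_1\ge p/2$ for every $V$. Lemma 4 gives $\ell_\kappa^{\rm ref}=O(p^{1+\delta})$ as $p\to0$. The structure does not depend on $p$, so no finite $C'$ works. ∎

The worst-case overhead is therefore $\delta^{\Theta(N)}$ when $\delta\ge N$ and $N\to\infty$. For fixed $\delta\ge3$, it lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.

### B. Average Drops

The traffic at the end of the aggregation network is very light. The next theorem shows that a large buffer always forces a small absolute drop rate. Its proof compares the backlog with an earlier backlog, a device from the analysis of stochastic gradient methods [16]. It then uses a standard dyadic decomposition.

**Theorem 3.** *Let $V>0$, $B\ge4\delta$ and $J=\lceil2\log_2B\rceil$. On every network of Section II, the floating-queue algorithm satisfies*
$$\operatorname{avg}[\|d\|_1]\le18N\delta^2J^2/B.$$

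*Proof.* For $y\ge0$, put $\Lambda(y)=V(f^{\rm opt}-g(y/V))\ge0$. Let $\mathcal F_t$ be the history before $S(t)$ is seen, and let $y\ge0$ be $\mathcal F_t$-measurable. We have
$$\mathbb E[Vf+y\cdot(a-b)\mid\mathcal F_t]\ge Vg(y/V),$$
with equality for $y=Q(t)$ by (3). Together with (1) and (2), this gives
$$\mathbb E\big[\|Q(t+1)-y\|^2\mid\mathcal F_t\big]\le\|Q(t)-y\|^2+2N\delta^2+2\Lambda(y)-2\Lambda(Q(t)).\tag{8}$$

Taking $y=V\gamma^*$ shows that $\operatorname{avg}[\Lambda(Q)]\le N\delta^2$. Next take $y=Q(t)$ and sum (8) over slots $t,\dots,t+k-1$. Write $[\![X]\!]=\operatorname{avg}[\|X\|^2]^{1/2}$, which is a shift-invariant seminorm. With $G=2\delta\sqrt N$, the result is
$$[\![Q(\cdot+k)-Q(\cdot)]\!]\le G\sqrt k.\tag{9}$$

Let $y_j(t)$ be the mean of $Q(t),\dots,Q(t+2^j-1)$, and put
$$w_j(t)=y_j(t)-y_{j+1}(t)=\tfrac12\big(y_j(t)-y_j(t+2^j)\big).$$
Then $Q=y_J+\sum_{j<J}w_j$. Let $\Delta$ denote the one-slot difference. By (9),
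$$[\![w_j]\!]\le\tfrac12G2^{j/2},\qquad[\![\Delta w_j]\!]\le[\![\Delta y_j]\!]\le G2^{-j/2}.$$

Put $\beta=B/(4J)$. Form $\tilde w_j$ by applying $w\mapsto\operatorname{sign}(w)(|w|-\beta)^+$ to each coordinate of $w_j$. This map is 1-Lipschitz and vanishes on $[-\beta,\beta]$. So, in each coordinate,
$$|\Delta\tilde w_j(t)|\le|\Delta w_j(t)|\,\frac{|w_j(t)|+|w_j(t+1)|}{\beta}.$$
The Cauchy–Schwarz inequality gives $\operatorname{avg}[\|\Delta\tilde w_j\|_1]\le G^2/\beta$.

The path $y=y_J+\sum_{j<J}\tilde w_j$ satisfies $\|Q-y\|_\infty\le B/4\le B/2-\delta$. By Lemma 1,
$$\operatorname{avg}[\|d\|_1]\le\sqrt NG2^{-J/2}+\frac{JG^2}\beta\le\frac{2N\delta+16N\delta^2J^2}B.$$
This is at most the stated bound. ∎

Take $\delta=3$, $N=O(\log B)$ and $V\ge B$. Theorem 3 and (4) give $\ell_1=O(\log^3B/B)$. Theorem 1(b) gives a network in this class with $\ell_1=\Omega(1/(B\log B))$ for every $V$. By (4), its drop rate obeys the same lower bound when $V$ is large. So the worst case over this class is $1/B$ up to logarithmic factors, even among networks that satisfy (5) and admit loss $3^{-B}$.

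## VI. Conclusion

Floating queues remove the static part of a drift-plus-penalty backlog, but they must store its swings. We showed that the policy can create exponentially large swings on an i.i.d. network where constant buffers are almost optimal. The resulting buffer overhead is exponential in the number of queues, and an overhead of $(\delta N)^{O(N)}$ always suffices. With smaller buffers, the loss can be of order $1/B$ up to logarithmic factors.

Two questions remain open. One is whether the overhead is $2^{O(N)}$ for fixed $\delta$. The other is whether queue weights tuned to the network can always make it polynomial.

## Appendix

To prove Lemma 7, we build a convex body and let $y$ be the residual of $z$ after projection onto it. A potential function then pays for all movement of $y$ during regular steps.

Let $\mathcal V=\{v\in\mathbb Z^N:\|v\|\le G\}$. A *flat* is a subspace spanned by a subset of $\mathcal V$. There are finitely many flats, including $\{0\}$ and $\mathbb R^N$. Let $P_U$ and $P_U^\perp$ be the orthogonal projections onto a flat $U$ and its complement. Let $\det U$ be the covolume of the lattice $U\cap\mathbb Z^N$, with $\det\{0\}=1$. Define
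$$\rho(U)=\lambda(3G)^{\dim U}/\det U.$$

Take $v\in\mathcal V\setminus U$. Put $U'=U+\mathbb Rv$ and $\eta=\|P_U^\perp v\|\le G$. The lattice $(U\cap\mathbb Z^N)+\mathbb Zv$ has covolume $\eta\det U$ and is contained in $U'\cap\mathbb Z^N$. Therefore
$$\rho(U')\ge(3G/\eta)\,\rho(U)\ge3\rho(U).\tag{10}$$
Since $\rho(\{0\})=\lambda$ and $\rho(\mathbb R^N)=A\lambda$, every proper flat has $\lambda\le\rho(U)<A\lambda$.

Define
$$\psi_U(k)=\|P_U^\perp k\|^2+\rho(U)^2,\qquad\mathcal K=\{k:\psi_U(k)\le A^2\lambda^2\text{ for all flats }U\}.$$
The set $\mathcal K$ is compact and convex, and it lies in the ball of radius $A\lambda$. The origin satisfies the constraint of every proper flat strictly. Call $U$ *tight* at $k\in\mathcal K$ if $\psi_U(k)=A^2\lambda^2$. The flat $\mathbb R^N$ is always tight.

**Lemma 8.** *Let $k\in\mathcal K$.*

*(i) If $U$ is tight and $v\in\mathcal V\setminus U$, then $|P_U^\perp k\cdot v|>2G\rho(U)$. Moreover, $k\cdot v$ has the same sign as $P_U^\perp k\cdot v$, and $|k\cdot v|>G\rho(U)$.*

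*(ii) Some tight flat $W$ is contained in every tight flat.*

*Proof.* If $U$ is tight, then $\psi_{\{0\}}(k)\le\psi_U(k)$. This gives
$$\|P_Uk\|\le\rho(U).\tag{11}$$
Likewise, $\psi_{U'}(k)\le\psi_U(k)$ gives $(P_U^\perp k\cdot v)^2/\eta^2\ge\rho(U')^2-\rho(U)^2$. By (10),
$$(P_U^\perp k\cdot v)^2\ge(9G^2-\eta^2)\rho(U)^2\ge8G^2\rho(U)^2.$$
By (11), $|P_Uk\cdot v|\le G\rho(U)$. Part (i) follows.

For (ii), let $W$ be a tight flat with least $\rho$. Suppose a tight flat $U$ does not contain $W$. Then some $v\in\mathcal V\cap W$ lies outside $U$. Inequality (11) gives $|k\cdot v|\le G\rho(W)$, while (i) gives $|k\cdot v|>G\rho(U)\ge G\rho(W)$. This is a contradiction. ∎

*Proof of Lemma 7.* Let $k(z)$ be the Euclidean projection of $z$ onto $\mathcal K$, and let $y(z)=z-k(z)$. Both maps are 1-Lipschitz, and $\|z-y(z)\|\le A\lambda$. By the Karush–Kuhn–Tucker conditions, $k\in\mathcal K$ is the projection of $k+y$ exactly when
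$$y=\sum_{U\text{ tight at }k}\nu_UP_U^\perp k\quad\text{for some }\nu_U\ge0.\tag{12}$$
Define the potential
$$\Phi(z)=\max_{k\in\mathcal K}k\cdot y(z)=k(z)\cdot y(z).$$
It is nonnegative and $A\lambda$-Lipschitz, and $\Phi(0)=0$.

Consider a regular step $v=v(t)$. For $s\in[0,1]$, put $z_s=z(t)+sv$, $k_s=k(z_s)$ and $y_s=y(z_s)$. Then $z_s\cdot v\le z(t+1)\cdot v\le G\lambda$.

The Lipschitz paths $k_s$ and $y_s$ are differentiable at almost every $s\in(0,1)$. Fix such an $s$. The function $s'\mapsto k_{s'}\cdot y_s$ is maximal at $s'=s$, so $\dot k_s\cdot y_s=0$. Thus $\frac d{ds}\Phi(z_s)=k_s\cdot\dot y_s$. We claim that
$$\frac d{ds}\Phi(z_s)\le-2\lambda\|\dot y_s\|.\tag{13}$$
Let $W$ be the smallest tight flat at $k_s$, given by Lemma 8(ii).

*Case 1: $v\in W$.* Adding a small multiple of $v$ to $k_s$ leaves $P_U^\perp k_s$ unchanged for every tight $U$, and the other constraints stay slack. By (12), the path $y$ is constant near $s$. Both sides of (13) are zero.

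*Case 2: $v\notin W$.* By Lemma 8(i), $|k_s\cdot v|>G\lambda$. By the same lemma and (12), $y_s\cdot v$ is zero or has the sign of $k_s\cdot v$. Since $z_s\cdot v\le G\lambda$, this sign is negative. Hence
$$P_W^\perp k_s\cdot v<-2G\lambda.$$

For $s'$ near $s$, every flat that is tight at $k_{s'}$ is also tight at $k_s$, and so contains $W$. By (12), $y_{s'}\perp W$. Therefore $\dot y_s\perp W$. Also, $\psi_W(k_{s'})$ is maximal at $s'=s$, so $P_W^\perp k_s\cdot\dot k_s=0$. Using $\dot y_s=v-\dot k_s$, we obtain
$$k_s\cdot\dot y_s=P_W^\perp k_s\cdot(v-\dot k_s)<-2G\lambda.$$
Since $\|\dot y_s\|\le G$, this proves (13).

Set $y(t)=y(z(t))$, and let $I$ be the sum of $\|v(t)\|$ over the steps that are not regular. These steps move $y$ by at most $I$ in total, and they raise $\Phi$ by at most $A\lambda I$. Integrating (13) shows that the regular steps move $y$ by at most
$$\frac{\Phi(z(0))+A\lambda I}{2\lambda}\le\frac A2\big(\|z(0)\|+I\big)$$
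in total. Since $A\ge3$, the two contributions add up to at most $A(\|z(0)\|+I)$. ∎
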